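\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\op}{\overline{\phi}}
\newcommand{\up}{\underline{\phi}}
\newcommand{\pp}{\phi^{\circ}}

\title{Exact Stability Thresholds for Scheduled Multi-access Communication
with Random Coding and Independent Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the queueing model of Sayee and Mukherji for scheduled
multi-access communication over quasi-static fading channels. There are
finitely many message classes, each served in order of arrival, and at
most $K$ messages transmit in a slot. Arrivals are i.i.d., with finite
variance and a positive probability of no arrival in a slot. For unequal
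received powers, finite $K\ge2$ and finite message alphabets, only inner
and outer stability bounds were known. We prove three results.
(1) For every $K$ and all alphabet sizes, finite linear programs give the
exact thresholds below which every non-idling policy, some non-idling
policy, or some unrestricted policy is stable from all initial states.
(2) As the alphabets grow, the first of these regions tends to an explicit
simplex of interference-limited rates, which can exceed the earlier inner
bounds by an arbitrarily large factor.
(3) With at least two distinct received powers, the first threshold has an
explicit power-dependent correction of order $1/K$ to its
immediate-access limit.
\end{abstract}

\section{Introduction}

The random coding bound turns reliable transmission of a message into a
service requirement: each channel use adds to an exponent, and the message
may leave when that exponent is large enough. Telatar and
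Gallager~\cite{TG} used this to model multi-access communication with
independent decoding as a processor-sharing queue. Sayee and
Mukherji~\cite{SM} added quasi-static fading and a scheduler that lets at
most $K$ messages transmit at a time. Sayee's thesis~\cite{Thesis} gives
the full version of their model, and specifies that each class is served
from the head of its queue. We work in that model.

The main theorem of~\cite{SM} (Theorem~3.2 there) concerns non-idling
policies, which always schedule as many messages as they can. It gives two
sufficient conditions for all such policies to be stable, and one for all
of them to be transient. The exact threshold is found in~\cite{SM} when
$K=1$, when all received powers agree, and in the limit $K\to\infty$,
where it does not depend on the powers. For unrestricted policies, the
bounds of~\cite{SM,Thesis} are shown to meet in the limit of large message
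alphabets. AlAmmouri, Andrews and Baccelli~\cite{AAB} later obtained a
power-independent threshold for a related uplink with a continuum of
powers, exponential file sizes and no scheduling. We know of no work that
closes the gaps at finite $K$ and finite alphabet size.

There are two obstacles. The service received by a message depends on
which messages accompany it. Also, part of its last slot is wasted, by an
amount that depends on its whole history. We record both effects in a
finite graph. Linear programs over the circulations of this graph define
three loads $T(a)\le T^-(a)\le T^+(a)$ of the arrival rate vector $a$.
Assume finitely many classes and i.i.d.\ arrivals with finite variance and
a positive probability of no arrival in a slot. Stability is required from
every initial state, and transience means escape from some initial state.
Our results are as follows.
\begin{enumerate}
\item[(1)] All non-idling policies are stable if $T^+(a)<1$, and one is
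transient if $T^+(a)>1$. Some non-idling policy is stable if and only if
$T^-(a)<1$, and all are transient if $T^-(a)>1$. Some unrestricted policy
is stable if and only if $T(a)<1$.
\item[(2)] Apart from waste in last slots, mixing unequal powers is always
at least as efficient as serving groups of $K$ equal powers in turn. This
gives closed-form bounds on $T^+$ that meet for large alphabets.
\item[(3)] For fixed alphabets and at least two distinct powers, the
closed-form upper bound equals $T^+$ up to $O(K^{-3/2})$. This identifies
the leading dependence on the powers near immediate access.
\end{enumerate}
The thresholds are exact for the queueing model, in which service is
measured by the random coding bound. They are not converses for arbitrary
codes. The linear programs can be large. We do not decide whether all
non-idling policies are stable when $T^+(a)=1$, or whether all are
transient when $T^-(a)=1$.

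Several of our tools have precedents. Reading stability from a saturated
system is the idea of the saturation rule~\cite{BF}. That rule needs
monotonicity, which fails here: removing traffic can destroy
stabilizability by non-idling policies. Eyerman, Michaud and
Rogiest~\cite{EMR} use linear programs for the best and worst throughput
of a saturated processor whose rates depend on the jobs run together.
Circulation programs, applied one strong component at a time, are standard
for graphs with vector weights~\cite{KS,VASS}. We also use batch policies,
as in~\cite{AB}, and negative dynamic programming~\cite{Strauch}. The
inequality behind (2) is a logarithmic form of Nesbitt's inequality.
Inaltekin and Hanly~\cite{IH} use majorization for the unweighted sum rate
of the same channel; our inequality has power-dependent weights.

Section~\ref{sec:model} sets up the model, the loads and three general
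lemmas. Section~\ref{sec:ni} treats non-idling policies.
Section~\ref{sec:si} attains the region $T(a)<1$ by periodic
state-independent scheduling, and Section~\ref{sec:outer} proves the
matching outer bound.

\section{Modeling and Analysis}\label{sec:model}

We use a single index $j\in\{1,\dots,J\}$ for the classes $(l,j)$
of~\cite{SM}. Fix $0<\rho\le1$ and put $c=1/(1+\rho)$. A class-$j$ message
has received SNR $\Gamma_j>0$, alphabet size $M_j\ge2$, tolerated error
probability $P_{e,j}$, and service requirement
$S_j=-\ln P_{e,j}+\rho\ln M_j$. We write $|x|$ for the sum of the entries
of a nonnegative vector, $u_j$ for the $j$th unit vector, and $\mathbf 1$
for the all-ones vector. Vector inequalities hold entry by entry.

A \emph{schedule} is a vector $s\in\mathbb Z_+^J$ with $|s|\le K$. It is
\emph{full} if $|s|=K$, and \emph{pure} if $s=Ku_j$ for some $j$. Under
$s$, each of the $s_j$ oldest class-$j$ messages is offered the service
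quantum
\[
\phi_j(s)=\rho\ln\Bigl(1+\frac{c\,\Gamma_j}{1+\sum_k s_k\Gamma_k-\Gamma_j}\Bigr).
\]
We put $\phi_j(s)=0$ if $s_j=0$. A message departs once its quanta total
at least $S_j$, and the excess is its \emph{overshoot}. Let $\up_j$ and
$\op_j$ be the least and greatest values of $\phi_j(s)$ over full
schedules with $s_j>0$. Put
\[
\pp_j=\phi_j(Ku_j)=\rho\ln\Bigl(1+\frac{c\,\Gamma_j}{1+(K-1)\Gamma_j}\Bigr),
\qquad m=\max_j\lceil S_j/\up_j\rceil .
\]
No message transmits in more than $m$ slots.

The arrival vectors $A_1,A_2,\dots$ are i.i.d.\ copies of
$A\in\mathbb Z_+^J$. Throughout the paper we assume
\begin{equation}\label{eq:arr}
a=\E A>0,\qquad \E|A|^2<\infty,\qquad p_0=\Pr(A=0)>0 .
\end{equation}
The entries of $A$ need not be independent. Write
$\Lambda_t=A_1+\dots+A_t$.

\paragraph{States and policies.}
A message is \emph{started} if it has transmitted at least once. The
started messages of a class form an initial segment of its queue, of
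length at most $K$. The \emph{head} $h$ lists their residual requirements,
class by class, and $\nu(h)\in\mathbb Z_+^J$ counts them. The state is
$X=(h,n)$, where $n\ge\nu(h)$ is the vector of queue lengths. A schedule
$s$ is feasible if $s\le n$. The pair $e=(h,s)$ determines the next head
and the vector $b_e$ of departures; neither depends on $n$. If slot $t$
uses $e$, then $n_{t+1}=n_t-b_e+A_{t+1}$.

A \emph{policy} picks a feasible schedule in each slot. It may be
randomized and may use the entire past. It is \emph{stationary} if it uses
only the present state, and \emph{non-idling} if always
$|s|=\min(K,|n|)$. Let $\sigma=\min\{t\ge1:n_t=0\}$. We call a policy
\begin{itemize}
\item \emph{stable} if $\E\sum_{t<\sigma}(1+|n_t|)<\infty$ from every
initial state;
\item \emph{transient} if $\Pr(|n_t|\to\infty)>0$ from some initial state.
\end{itemize}
A stable stationary policy has a unique stationary law, with finite mean
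queue length, and is not transient. For an irreducible chain the two
notions are those of~\cite{SM}, namely positive recurrence with finite
stationary mean, and transience. We refer to $1+|n_t|$ as the \emph{cost}
of slot $t$.

\paragraph{The graphs.}
Regard $e=(h,s)$ as an edge from $h$ to the next head, with unstarted
messages supplied as needed. Let $G$ be the graph on all heads reachable
from the empty head $\emptyset$. It is finite, because residual
requirements take finitely many values. It is strongly connected, because
started messages can be finished one at a time. A walk from $h$ with total
departures $b$ is feasible from $(h,n)$ whenever $n\ge b+K\mathbf 1$.

A non-idling policy uses only edges with $s$ full or $s\ge\nu(h)$. Let
$\mathcal H$ be the set of heads reachable from $\emptyset$ along such
edges. For non-idling policies, the state space consists of the states
with head in $\mathcal H$. If $A$ has full support, as for independent
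Poisson arrivals, each of these states can be reached from the empty
system by a non-idling policy. To see this, let the arrivals bring the
queue lengths to $\max(\nu(h),s)$ before each edge $(h,s)$ of the path.

Let $G_K$ have vertex set $\mathcal H$ and all full edges leaving these
vertices. A \emph{component} is a strongly connected component of $G_K$.
It is \emph{closed} if no edge of $G_K$ leaves it.

On a closed walk, the service already held by started messages is the same
at both ends. So if the walk has departures $b$ and total class-$j$
overshoot $o_j$, then
\begin{equation}\label{eq:work}
\sum_{\text{slots}}s_j\phi_j(s)=b_jS_j+o_j,
\qquad\text{and in $G_K$,}\quad 0\le o_j\le b_j\op_j .
\end{equation}

\paragraph{The loads.}
A \emph{circulation} $z$ assigns nonnegative weights to edges so that
inflow equals outflow at every vertex. Equivalently, it is a nonnegative
combination of cycles. Its length is $|z|=\sum_ez_e$, and its departure
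vector is $b(z)=\sum_ez_eb_e$. For a strongly connected subgraph $\C$ put
\begin{align*}
T^+_\C(a)&=\max\{|z|: z\text{ a circulation on }\C,\ b(z)\le a\},\\
T^-_\C(a)&=\min\{|z|: z\text{ a circulation on }\C,\ b(z)=a\}.
\end{align*}
The three loads are
\begin{equation}\label{eq:loads}
T^+(a)=\max_{\text{components }\C}T^+_\C(a),\qquad
T^-(a)=\max_{\text{closed components }\C}T^-_\C(a),\qquad
T(a)=T^-_G(a).
\end{equation}
The maximization programs in~\eqref{eq:loads} admit $z=0$, and they are
bounded by~\eqref{eq:work}. The minimization programs are feasible: in $G$
or in a closed component, repeating $Ku_j$ leads to a cycle whose
departure vector is a positive multiple of $u_j$. The loads are therefore
finite, continuous, piecewise linear and positively homogeneous on
$\mathbb R_+^J$, and $T\le T^-\le T^+$.

The next three lemmas collect the standard tools that we need.

\begin{lemma}\label{lem:lp}
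\begin{itemize}
\item[(a)] For a component $\C$ there are $w\in\mathbb R_+^J$ and
$B_0\ge0$ such that $w\cdot a=T^+_\C(a)$, and every walk in $\C$ with $d$
edges and departures $b$ satisfies $d\le w\cdot b+B_0$.
\item[(b)] If $\C$ is a closed component or $G$, there are
$w\in\mathbb R^J$ and $B_0\ge0$ such that $w\cdot a=T^-_\C(a)$, and every
such walk satisfies $w\cdot b\le d+B_0$.
\item[(c)] Let $z$ be a circulation on a strongly connected subgraph $\C$.
At any vertex of $\C$ there are closed walks in $\C$ of length
$N|z|+O(1)$ with departures $Nb(z)+O(1)$, as $N\to\infty$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:drift}
Fix a policy, finite stopping times $0=t_0<t_1<\cdots$, and integers
$R,r\ge1$. Suppose that whenever $|n_{t_k}|\le R$, a further $r$ slots
without arrivals make the system empty at some time in $(t_k,t_k+r]$.
Every non-idling policy has this property with $r=mR$.
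\begin{itemize}
\item[(a)] The expected number of $k$ with $t_k<\sigma$ and
$|n_{t_k}|\le R$ is at most $rp_0^{-r}$. In particular, under a non-idling
policy, $|n_t|\to\infty$ almost surely on $\{\sigma=\infty\}$.
\item[(b)] Suppose a function $V\ge0$ and a constant $B$ satisfy, for all
$k$,
\[
\E\Bigl[V(X_{t_{k+1}})+\sum_{t_k\le t<t_{k+1}}(1+|n_t|)\Bigm|
\text{past at }t_k\Bigr]\le V(X_{t_k})+B\,1_{\{|n_{t_k}|\le R\}} .
\]
Then $\E\sum_{t<\sigma}(1+|n_t|)\le V(X_0)+Brp_0^{-r}$.
\end{itemize}
\end{lemma}

\begin{lemma}[cf.~\cite{Strauch}]\label{lem:mdp}
Consider either the class of all policies or the class of non-idling
policies. If the class contains a stable policy, it contains a
deterministic stationary stable policy. It also contains a deterministic
stationary policy that maximizes $\Pr(\sigma=\infty)$ over the class from
every initial state.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
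For (a), linear programming duality gives $w\ge0$ with
$w\cdot a=T_\C^+(a)$, and a function $g$ on vertices, such that
$w\cdot b_e+g(h)-g(h')\ge1$ for every edge $e$ of $\C$ from $h$ to $h'$.
Sum this along the walk. For (b), the dual inequality is reversed and $w$
has no sign constraint. For (c), write $z$ as a combination of cycles with
weights $z_1,z_2,\dots$. Traverse the $i$th cycle $\lfloor Nz_i\rfloor$
times, and join the cycles by fixed paths in $\C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Among the times counted in (a), select the first, then the first that is
at least $r$ slots later, and so on. After each selected time, $\sigma$
occurs within $r$ slots with conditional probability at least $p_0^r$. So
at most $p_0^{-r}$ times are selected on average. Each accounts for at
most $r$ counted times. The last assertion of (a) follows by taking
$t_k=k$ and every $R$. For (b), multiply the inequality by
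$1_{\{t_k<\sigma\}}$, take expectations, sum over $k$, and use (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mdp}]
For a function $f(X,s)\ge0$, let $V^*(X)$ be the infimum over the class of
the expected sum of $f$ over the slots $t<\sigma$, starting from $X$.
Conditioning on the first slot gives
\[
V^*(X)\ge\min_s\bigl\{f(X,s)+\E[V^*(X_1)1_{\{n_1\ne0\}}\mid X,s]\bigr\},
\]
where $s$ ranges over the finitely many permitted schedules. Choose a
minimizer in each state. Iterating the inequality and using $V^*\ge0$
shows that this stationary policy attains $V^*$. Take $f=1+|n|$ for the
first claim. For the second take $f(X,s)=\Pr(n_1=0\mid X,s)$, whose
expected sum is $\Pr(\sigma<\infty)$.
\end{proof}

\section{Stability for Non-idling Scheduling Policies}\label{sec:ni}

Theorem~3.2 of~\cite{SM} gives stability of all stationary non-idling
policies when
\begin{equation}\label{eq:oldin}
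\sum_ja_j\lceil S_j/\up_j\rceil<K
\qquad\text{or}\qquad
\sum_ja_j(S_j+\op_j)<\min_{s\text{ full}}\sum_js_j\phi_j(s).
\end{equation}
Its transience criterion requires a nonempty set $\mathcal B$ of classes
with
\begin{equation}\label{eq:oldout}
\sum_{j\in\mathcal B}a_jS_j\ge\max_{s\text{ full}}\sum_{j\in\mathcal B}s_j\phi_j(s).
\end{equation}
We replace these conditions by exact thresholds. To evaluate $T^+$ in
closed form, define the \emph{efficiency} of a full schedule by
\[
\chi(s)=\sum_j\frac{s_j\phi_j(s)}{K\pp_j}.
\]
We state one lemma and three theorems, and then prove them in order.
Assumption~\eqref{eq:arr} and service in order of arrival within classes
remain in force.

\begin{lemma}\label{lem:nesbitt}
Every full schedule has $\chi(s)\ge1$. Equality holds if and only if all
scheduled messages have the same SNR.
\end{lemma}

\begin{theorem}\label{th:all}
Let $K\ge1$.
\begin{itemize}
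\item[(a)] If $T^+(a)<1$, every non-idling policy is stable.
\item[(b)] If $T^+(a)>1$, some deterministic stationary non-idling policy
is transient. If $A$ has full support, this policy escapes with positive
probability from the empty state.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:some}
Let $K\ge1$.
\begin{itemize}
\item[(a)] If $T^-(a)<1$, some deterministic stationary non-idling policy
is stable.
\item[(b)] If $T^-(a)\ge1$, no non-idling policy is stable. If
$T^-(a)>1$, every non-idling policy is transient.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:closed}
\begin{itemize}
\item[(a)] For every $K\ge1$,
\[
\frac1K\sum_ja_j\Bigl\lceil\frac{S_j}{\pp_j}\Bigr\rceil
\;\le\;T^+(a)\;\le\;U(a):=\sum_ja_j\frac{S_j+\op_j}{K\pp_j}.
\]
\item[(b)] Suppose the $\Gamma_j$ are not all equal. Put
$\Gamma_{\min}=\min_j\Gamma_j$ and $\kappa=\rho/(1+\rho)$. As
$K\to\infty$ with all other parameters fixed,
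$T^+(a)=U(a)-O(K^{-3/2})$, and
\begin{equation}\label{eq:exp}
T^+(a)=\sum_j\frac{a_jS_j}{\kappa}
+\frac1K\sum_ja_j\Bigl[\frac{S_j}{\kappa}\Bigl(\frac1{\Gamma_j}-1+\frac c2\Bigr)
+\frac{\Gamma_j}{\Gamma_{\min}}\Bigr]+O(K^{-3/2}).
\end{equation}
\end{itemize}
\end{theorem}

In the notation of~\cite{SM}, the first two theorems say that, among
positive rate vectors,
\[
\{T^+<1\}\subseteq\mathcal R_{in}(\Omega_K)\subseteq\{T^+\le1\},\qquad
\{T^->1\}\subseteq\mathcal R_{out}(\Omega_K)\subseteq\{T^-\ge1\}.
\]
On each ray from the origin, each region is thus determined up to one
point.

\begin{proof}[Proof of Lemma~\ref{lem:nesbitt}]
Let $\gamma_1,\dots,\gamma_K$ be the SNRs of the scheduled messages, and
let $P$ be their sum. Put $y(\gamma)=1+(K-1)\gamma$ and
$I_k=1+P-\gamma_k$. We must show that
\begin{equation}\label{eq:nes}
\sum_{k=1}^K\frac{\ln(1+c\gamma_k/I_k)}{\ln(1+c\gamma_k/y(\gamma_k))}\ge K .
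\end{equation}
(For $K\ge2$, the limit $c\to0$ is Nesbitt's inequality for the numbers
$y(\gamma_k)$.) For fixed $\gamma>0$, the function
\[
f(x)=\frac1{\ln(1+c\gamma/x)}=\frac1{c\gamma}\int_0^1x^{1-v}(x+c\gamma)^v\,dv
\]
is concave on $x>0$, since weighted geometric means are concave. At
$y=y(\gamma)$, differentiation gives
\[
\frac{f(y)}{f'(y)}=\frac{y(y+c\gamma)}{c\gamma}\ln\Bigl(1+\frac{c\gamma}y\Bigr)
=y+\eta(\gamma),\qquad
\eta(\gamma):=\int_0^1y\ln\Bigl(1+\frac{vc\gamma}{y}\Bigr)dv\ge0 .
\]
The tangent at $y$ therefore yields $f(I)\le f(y)(I+\eta)/(y+\eta)$ for
all $I>0$. The $k$th term of~\eqref{eq:nes} is $f(y)/f(I_k)$ with
$\gamma=\gamma_k$, so it is at least
\begin{equation}\label{eq:tan}
1+\frac{K\gamma_k-P}{D(\gamma_k)},\qquad D(\gamma):=1+P-\gamma+\eta(\gamma).
\end{equation}
Next put $\beta=vc$ and $t=\beta\gamma/y(\gamma)$. Then
$dt/d\gamma=\beta/y^2$, and
\[
\frac{d}{d\gamma}\bigl[y\ln(1+t)\bigr]
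=(K-1)\ln(1+t)+\frac{\beta}{y(1+t)}\le(K-1)t+\frac\beta y=\beta .
\]
Hence $\eta'\le c/2<1$, and $D$ is positive and strictly decreasing on
$(0,P]$. Whatever the sign of $K\gamma_k-P$, it follows that
\[
\frac{K\gamma_k-P}{D(\gamma_k)}\ge\frac{K\gamma_k-P}{D(P/K)},
\]
with equality only if $\gamma_k=P/K$. The right sides sum to zero.
Together with~\eqref{eq:tan} this proves~\eqref{eq:nes}, strictly unless
all $\gamma_k$ agree. If they agree, each term of~\eqref{eq:nes} is one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
(a) Put $Z_t=1+|n_t|$. The letter $B$ denotes constants that depend on
neither the policy nor the state. Let $\theta$ be a stopping time at which
$|n_\theta|\ge K$ and the head lies in a component $\C$. Let $\theta'$ be
the first later time at which $|n|<K$ or the head is outside $\C$. Call
$[\theta,\theta')$ a \emph{passage}. Take $w$ and $B_0$ from
Lemma~\ref{lem:lp}(a), and put $\delta=1-w\cdot a>0$ and
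\[
Y_t=w\cdot n_\theta+B_0+\sum_{k=1}^t(w\cdot A_{\theta+k}-1),\qquad
\tau=\min\{t:Y_t<0\}.
\]
For $t<\theta'-\theta$, the first $t$ slots of the passage form a walk in
$\C$. Its departures are at most $n_\theta+\sum_{k\le t}A_{\theta+k}$, so
$Y_t\ge0$. Thus $\theta'-\theta\le\tau$.

Condition on the past at $\theta$, and consider the martingale
$L_t=Y_t-Y_0+\delta t$. The steps of $Y$ are at least $-1$, so
\[
\delta(\tau\wedge t)\le Y_0+1+L_{\tau\wedge t}.
\]
Wald's identities give $\E L_{\tau\wedge t}=0$ and
$\E L_{\tau\wedge t}^2=\operatorname{Var}(w\cdot A)\,\E(\tau\wedge t)$.
Consequently $\E\tau\le BZ_\theta$ and $\E\tau^2\le BZ_\theta^2$. The same
identities for the increments $|A_{\theta+k}|-|a|$ show that
$Z_\theta+\sum_{k\le\tau}|A_{\theta+k}|$ has second moment at most
$BZ_\theta^2$. This variable bounds $Z_t$ on $[\theta,\theta']$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pass}
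\E\Bigl[Z_{\theta'}^2+\sum_{\theta\le t<\theta'}Z_t\Bigm|\text{past at }\theta\Bigr]
\le BZ_\theta^2 .
\end{equation}

A maximal run of full slots never returns to a component that it has left.
So it has at most as many passages as $G_K$ has components.
Iterating~\eqref{eq:pass}, a run beginning at $\theta$ has conditional
expected cost at most $BZ_\theta^2$. A run that does not begin at time $0$
follows a slot $t$ with $|n_t|<K$. In that case
$Z_{t+1}\le K+|A_{t+1}|$, and $A_{t+1}$ is independent of the past. By
Lemma~\ref{lem:drift}(a), the expected number of slots $t<\sigma$ with
$|n_t|<K$ is bounded. Hence $\E\sum_{t<\sigma}Z_t\le BZ_0^2$.

(b) Choose a circulation $z$ on a component with $b(z)\le a$ and $|z|>1$.
For large $N$, Lemma~\ref{lem:lp}(c) gives a closed walk in $G_K$, at some
head $h$, whose length $d$ and departures $b$ satisfy $b<da$. Start at
$h$, and repeat this walk as long as $n\ge b+K\mathbf 1$ at the start of a
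repetition. If that condition fails, continue in any non-idling way.

Until a failure, the queue vector after $k$ repetitions is
$n_0+\Lambda_{kd}-kb$. By the strong law, each entry of $\Lambda_{kd}-kb$
has an almost surely finite infimum. So if all entries of $n_0$ are large,
then with positive probability there is no failure and $\sigma=\infty$. If
$A$ has full support, a non-idling policy can first reach $(h,n_0)$ from
the empty state with positive probability, without emptying on the way.
Lemma~\ref{lem:mdp} gives a deterministic stationary non-idling policy
with $\Pr(\sigma=\infty)>0$ from the same initial states. It is transient
by Lemma~\ref{lem:drift}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:some}]
(a) For $X=(h,n)$, let $F(X)$ be the least number of successive feasible
full schedules that, without arrivals, leave fewer than $K$ messages. A
message transmits at most $m$ times, and a slot removes at most $K$
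messages. Therefore
\begin{equation}\label{eq:F}
KF(X)\le m|n|,\qquad |n|<K(F(X)+1).
\end{equation}
Operate in frames. If a frame starts with $|n|<K$, it lasts one slot and
serves all messages. Otherwise it executes a shortest sequence as above,
of length $f=F(X)$. New arrivals join the backs of the queues and do not
affect this sequence. The policy is non-idling.

A frame of the second kind ends in a state $(h',q+\Lambda)$. Here
$q\ge\nu(h')$, $|q|<K$, and $\Lambda$ is distributed as $\Lambda_f$. Let
$F_f^*$ be the maximum of $F(h',q+\Lambda_f)$ over the finitely many such
pairs $(h',q)$. We claim that
\begin{equation}\label{eq:claim}
\limsup_{f\to\infty}F_f^*/f\le T^-(a)\quad\text{almost surely.}
\end{equation}
Fix $0<\epsilon<1$. From $h'$, a path of bounded length in $G_K$ reaches a
closed component $\C$. Follow it by the walk of Lemma~\ref{lem:lp}(c) for
a circulation attaining $T_\C^-(a)$, with
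$N=\lfloor(1-\epsilon)f\rfloor$. The total length is at most
$fT^-(a)+O(1)$, and the departures are $(1-\epsilon)fa+O(1)$. Since
$\Lambda_f/f\to a>0$, this walk is feasible for all large $f$. It leaves
$\epsilon f|a|+o(f)$ messages. By~\eqref{eq:F}, the limit superior
in~\eqref{eq:claim} is at most $T^-(a)+m\epsilon|a|/K$. Letting
$\epsilon\to0$ proves the claim.

We have $F_f^*\le m(K+|\Lambda_f|)/K$, and $\Lambda_f/f$ converges in
$L^2$. So the variables $(F_f^*/f)^2$ are uniformly integrable.
By~\eqref{eq:claim} there are $\delta>0$ and an integer $f_0\ge1$ such
that $\E(F_f^*)^2\le(1-\delta)f^2$ for $f\ge f_0$. The expected cost of a
frame with $F(X)=f\ge1$ is at most $f(1+|n|+f|a|)$, which by~\eqref{eq:F}
is at most $B_1f^2$ for a constant $B_1$. There are finitely many states
with $F<f_0$, and they have $|n|<Kf_0$. Thus Lemma~\ref{lem:drift}(b)
applies at the frame boundaries, with $V=B_1F^2/\delta$ and $R=Kf_0$. The
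frame policy is stable, and Lemma~\ref{lem:mdp} supplies a deterministic
stationary one.

(b) Choose a closed component $\C$ with $T_\C^-(a)=T^-(a)\ge1$. Take $w$
and $B_0$ from Lemma~\ref{lem:lp}(b). Some entry of $w$ is positive. We
can therefore start with the head in $\C$ and with
$x=w\cdot n_0-B_0-K\|w\|_\infty$ positive and as large as we wish. Let
$\theta\le\sigma$ be the first time at which $|n|<K$. Until then a
non-idling policy walks in $\C$, so
\[
w\cdot n_t\ge w\cdot n_0-B_0+(w\cdot\Lambda_t-t),\qquad t\le\theta .
\]
It follows that $\theta\ge\tau:=\min\{t:w\cdot\Lambda_t-t\le-x\}$. The
random walk here has drift $T^-(a)-1\ge0$. If $\E\tau$ were finite, Wald's
identity would give the walk a nonnegative mean at time $\tau$, which is
impossible. Hence $\E\sigma=\infty$. If the drift is positive and $x$ is
large, then $\Pr(\tau=\infty)>0$. Lemma~\ref{lem:drift}(a) then gives
transience.
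\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:closed}]
(a) Divide~\eqref{eq:work} by $K\pp_j$ and sum over $j$. A closed walk in
$G_K$ of length $d$ then satisfies
\begin{equation}\label{eq:len}
d=\sum_j\frac{b_jS_j+o_j}{K\pp_j}-\sum_{\text{slots}}(\chi(s)-1).
\end{equation}
Lemma~\ref{lem:nesbitt} gives $d\le U(b)$. Decomposing circulations into
cycles gives $T^+(a)\le U(a)$. For the lower bound, use $Ku_j$ for
$\lceil S_j/\pp_j\rceil$ slots, starting at $\emptyset$. This is a cycle
with departures $Ku_j$. These $J$ cycles lie in the component of
$\emptyset$. Give them the weights $a_j/K$.

(b) We construct walks in which nearly all slots are pure and nearly all
messages have almost the greatest possible overshoot. Let $K$ be large.
Constants in $O(\cdot)$ depend on neither $K$ nor the parameter $N$
introduced below. Terms $O_K(1)$ may depend on $K$ but not on $N$.
Uniformly over full schedules with $s_j>0$,
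\begin{equation}\label{eq:quant}
\phi_j(s)=\frac{\kappa\Gamma_j}{\sum_ks_k\Gamma_k}+O(K^{-2}).
\end{equation}
So these quanta are all of order $1/K$, and a full slot offers $O(1)$
service in total. Moreover
\[
\pp_j=\frac\kappa K+O(K^{-2}),\qquad
\op_j=\frac{\kappa\Gamma_j}{K\Gamma_{\min}}+O(K^{-2}),\qquad
\chi(s)=1+O(1/K).
\]

\emph{Tuning a residual requirement.} Fix $j$. Choose a class $j'$ with
$\Gamma_{j'}\ne\Gamma_j$, taking $\Gamma_{j'}=\Gamma_{\min}$ if
$\Gamma_j>\Gamma_{\min}$. Write $[k]$ for the full schedule
$ku_j+(K-k)u_{j'}$. Let $g=\lceil\sqrt K\rceil$ and
$\phi'=\phi_j([K-g])$. By~\eqref{eq:quant}, $\Delta=|\phi'-\pp_j|$ has
exact order $K^{-3/2}$. As $k$ increases, $S_j-k\phi'$ moves round the
circle $\mathbb R/\pp_j\mathbb Z$ in steps of size $\Delta$. Hence there
are integers $0\le k_1\le\lceil\pp_j/\Delta\rceil=O(\sqrt K)$ and $k_2$
such that
\[
x^*:=S_j-k_1\phi'-k_2\pp_j\in(0,\Delta].
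\]
Since $k_1\phi'=O(K^{-1/2})$, we have $k_2\ge1$.

\emph{Batches.} A class-$j$ batch begins with no started class-$j$
message. It has three steps.
\begin{enumerate}
\item Use $[K-g]$ for $k_1$ slots, and then $[K]$ for $k_2$ slots. The
first $K-g$ class-$j$ messages now have residual $x^*$. The next $g$ have
residual $x^*+k_1\phi'=O(K^{-1/2})$.
\item If $\Gamma_j=\Gamma_{\min}$, use $[K]$ once. Otherwise serve each of
the first $K-g$ messages once, using $O(\sqrt K)$ schedules $[k]$ with
$k\le g$. In both cases~\eqref{eq:quant} shows that each of these messages
is offered $\op_j-O(K^{-3/2})>x^*$. It departs with overshoot
$\op_j-O(K^{-3/2})$.
\item While $k\ge1$ started class-$j$ messages remain, use $[k]$. This
takes $O(\sqrt K)$ slots.
\end{enumerate}
A batch completes exactly $K$ class-$j$ messages and leaves none started.
Their total overshoot is at least $K(\op_j-O(K^{-3/2}))$. The batch has
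$O(\sqrt K)$ slots that are not pure, so it offers $O(\sqrt K)$ service to
class $j'$.

\emph{Rounds.} Fix a constant $\beta$ and a large $N$. A round first
treats each class $j$ in turn. It finishes the started class-$j$ messages
as in step~3, which takes $O_K(1)$ slots, and then runs
$\lfloor(1-\beta K^{-1/2})Na_j/K\rfloor$ class-$j$ batches. The service
offered to classes outside their own batches is $O(NK^{-1/2})+O_K(1)$,
with constants independent of $\beta$. The same bound holds for the number
of departures outside those batches. We can therefore choose $\beta$,
independently of $K$, so that for large $N$ at most $Na_j$ class-$j$
messages have departed so far. To finish the round, use each $Ku_j$ until
at least $Na_j$ class-$j$ messages have departed in the round.

Whatever its initial head, a round has departures $Na+O_K(1)$. Its
class-$j$ overshoot is at least $Na_j(\op_j-O(K^{-3/2}))-O_K(1)$. It has
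$O(NK^{-1/2})+O_K(1)$ slots that are not pure, and each contributes
$O(1/K)$ to the last sum in~\eqref{eq:len}.

The head after a round is a function of the head before it. So if we
iterate rounds from $\emptyset$, some $p\ge1$ consecutive rounds form a
closed walk, which lies in one component. By~\eqref{eq:len}, its length is
at least
\[
p\bigl[N\bigl(U(a)-O(K^{-3/2})\bigr)-O_K(1)\bigr].
\]
Dividing its edge counts by $p(N+O_K(1))$ gives a circulation with
$b(z)\le a$. Letting $N\to\infty$ yields $T^+(a)\ge U(a)-O(K^{-3/2})$.

Finally, $1/\ln(1+c/x)=x/c+1/2+O(1/x)$. Taking $x=K-1+1/\Gamma_j$ gives
\[
\frac1{K\pp_j}=\frac1\kappa\Bigl(1+\frac{1/\Gamma_j-1+c/2}{K}\Bigr)+O(K^{-2}).
\]
Substituting this and the expansion of $\op_j$ into $U(a)$
proves~\eqref{eq:exp}.
\end{proof}

The explicit condition $U(a)<1$ already includes the second condition
in~\eqref{eq:oldin}, because the minimum there is at most
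$\min_jK\pp_j$. The allowance $\op_j$ for overshoot is taken
from~\cite{SM}. The gain comes from Lemma~\ref{lem:nesbitt}, which lets
each class be charged at its own rate $K\pp_j$. The leading term
of~\eqref{eq:exp} is the power-independent load of~\cite{SM}. The next
term shows that a strong message is expensive under the worst policy,
which spends the last slot of that message among the weakest ones.

For non-idling policies, \cite{SM} gives a capacity interpretation when
all powers are equal. The following corollary covers any finite set of
powers.

\begin{corollary}[Capacity Interpretation]\label{cor:cap}
Fix $K$, $\rho$, the SNRs, the error probabilities, and the rates
$r_j=a_j\ln M_j$ in nats per slot. Put $v(s)=(s_j\phi_j(s)/\rho)_j$. As
$\min_jM_j\to\infty$,
\begin{align*}
T^+(a)&\to\sum_j\frac{r_j}
{K\ln\bigl(1+\frac{\Gamma_j}{(1+\rho)(1+(K-1)\Gamma_j)}\bigr)},\\
T^-(a)&\to\psi(r):=\min\Bigl\{\sum_{s\text{ full}}y_s:\ y\ge0,\
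\sum_{s\text{ full}}y_sv(s)=r\Bigr\}.
\end{align*}
The limiting region in which all non-idling policies are stable is thus a
simplex. As $\rho\to0$, its intercept on the $j$th axis increases to $K$
times the capacity of a complex AWGN channel with SNR
$\Gamma_j/(1+(K-1)\Gamma_j)$.
\end{corollary}

\begin{proof}
We have $a_j\to0$ and $r'_j:=a_jS_j/\rho\to r_j$. The first limit follows
from Theorem~\ref{th:closed}(a). The function $\psi$ is the value of a
feasible linear program, so it is continuous on $\mathbb R_+^J$. Let $\C$
be any closed component. Given a circulation on $\C$ with departures $a$,
let $y_s$ be its total weight on schedule $s$. By~\eqref{eq:work},
$\sum_sy_sv(s)=r'+O(|a|)$. Hence $T^-_\C(a)\ge\psi(r)-o(1)$.

Conversely, let $y$ attain $\psi(r')$. Repeating a full schedule $s$ in
$\C$ leads to a cycle. By~\eqref{eq:work}, its class-$j$ departures per
slot lie between $s_j\phi_j(s)/(S_j+\op_j)$ and $s_j\phi_j(s)/S_j$. Weight
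these cycles to have lengths $y_s$. The resulting circulation falls short
of $a_j$ by an amount between $0$ and $a_j\op_j/(S_j+\op_j)$. Cycles of
pure schedules supply the shortfall, with total length at most
$\sum_ja_j\op_j/(K\pp_j)=o(1)$. Both estimates are uniform in $\C$.
\end{proof}

Two examples show that the earlier bounds can each be off by an unbounded
factor. In both, $K=J=2$ and $S_1=S_2=S$.

First take $\Gamma_1=\epsilon$, $\Gamma_2=1/\epsilon$ and
$a_j=\lambda\pp_j/S$. As $S\to\infty$ we have $T^+(a)\to\lambda$, so the
true threshold tends to $\lambda=1$. For small $\epsilon$,
\[
\pp_1\sim\kappa\epsilon,\qquad \up_1\sim\kappa\epsilon^2,\qquad
\pp_2\to\rho\ln(1+c).
\]
The two conditions in~\eqref{eq:oldin} require $\lambda\pp_1<2\up_1$ and
$\lambda\pp_2<2\pp_1$, respectively. Each forces $\lambda=O(\epsilon)$.

Next fix $S>2\rho\ln2$ and $\Gamma_1$. Take $\Gamma_2$ so large that
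$\phi_2((1,1))\ge S$. Put $m_1=\lceil S/\phi_1((1,1))\rceil$, and let
$2\rho\ln2/S<\lambda<1$. Repeating $(1,1)$ leads to a cycle with
departures $(1/m_1,1)$ per slot. Hence
$T^-(\lambda/m_1,\lambda)\le\lambda<1$, and some non-idling policy is
stable at these rates. On the other hand, by~\eqref{eq:work} a circulation
in $G_K$ with no class-1 departures uses only $(0,2)$. Since
$\pp_2<\rho\ln2$,
\[
T^-(0,\lambda)\ge\frac{\lambda S}{2\pp_2}>1 .
\]
By continuity, all non-idling policies are transient at $(a_1,\lambda)$
for small $a_1>0$. Condition~\eqref{eq:oldout} holds for no set
$\mathcal B$ when $\lambda<1$ and $a_1$ is small. As $a_1\to0$, it
therefore misses the threshold by a factor of at least $S/(2\rho\ln2)$.
The example also shows that removing traffic can destroy stabilizability.
Weak messages occupy places that a non-idling scheduler would otherwise
have to fill with strong interferers.

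\section{Stability for Periodic State-Independent Scheduling Policies}
\label{sec:si}

The state-independent policies of~\cite{SM} draw a nominal schedule at
random in each slot, and tie each message to a single schedule. We instead
run through a fixed periodic sequence of nominal schedules. A message may
then use several schedules, which can reduce its overshoot.

Fix a closed walk in $G$ at $\emptyset$, with length $d$ and departures
$b$. It starts and completes exactly $b_j$ messages of class $j$. The
associated \emph{periodic policy} first finishes any messages that are
started at time $0$. It then works in frames of $d$ slots. At the start of
a frame, the oldest $\min(n_j,b_j)$ class-$j$ messages take the first
class-$j$ places in the walk. The other places are silent, and so is the
place of a message that finishes early. The messages that actually
transmit are always the oldest of their class.

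\begin{theorem}\label{th:per}
If $T(a)<1$, some periodic policy is stable, and so is some deterministic
stationary policy.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:lp}(c) to a circulation attaining $T(a)$. For large
$N$ it gives a closed walk at $\emptyset$ with $b>da$. Silent places can
only increase the quanta of other messages, so every admitted message
finishes within its frame. At frame boundaries the head is therefore
empty, and the queue vector moves from $n$ to
\[
n'=(n-b)^++\Lambda,
\]
where $\Lambda$ is an independent copy of $\Lambda_d$. It follows that
$\E(n_j')^2\le n_j^2-2(b_j-da_j)n_j+B$ for a constant $B$. The expected
cost of the frame is at most $d(1+|n|+d|a|)$. If $|n|\le R$, then $R$
frames without arrivals empty the system. So Lemma~\ref{lem:drift}(b)
applies from the first frame onwards, with $V$ a large multiple of
$\sum_jn_j^2$ and $R$ large. The initial phase has bounded length and
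leaves a queue vector with finite second moment. Hence the periodic policy
is stable. Lemma~\ref{lem:mdp} gives the last assertion.
\end{proof}

\section{A Matching Outer Bound to the Stability Region}\label{sec:outer}

We now allow every policy that schedules at most $K$ messages in a slot,
still in order of arrival within classes.

\begin{theorem}\label{th:outer}
If $T(a)\ge1$, no policy is stable, and no stationary policy has a
stationary law. If $T(a)>1$, then $\liminf_t|n_t|/t>0$ almost surely,
under every policy and from every initial state.
\end{theorem}

\begin{corollary}\label{cor:region}
For every $K$ and all finite alphabet sizes, a stable policy exists if and
only if $T(a)<1$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{th:outer} and
Corollary~\ref{cor:region}]
Lemma~\ref{lem:lp}(b) with $\C=G$ gives $w$ with $w\cdot a=T(a)$ and
\[
\|w\|_\infty|n_t|\ge w\cdot n_t\ge w\cdot n_0-B_0+(w\cdot\Lambda_t-t)
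\qquad\text{for all }t .
\]
Suppose $T(a)\ge1$. As in the proof of Theorem~\ref{th:some}(b), we get
$\E\sigma=\infty$ from any state with $w\cdot n_0>B_0$. If $T(a)>1$, the
strong law gives linear growth. If $T(a)=1$, the increment $w\cdot A-1$
has mean zero. Its variance is positive, since it equals $-1$ with
probability at least $p_0$. The central limit theorem then gives
$\liminf_t\Pr(|n_t|>R)\ge1/2$ for every $R$ and every initial state. In
both cases no stationary law exists. The corollary follows from this and
Theorem~\ref{th:per}.
\end{proof}

The region $T(a)<1$ can lie strictly between the inner and outer bounds
of~\cite{SM}, even with one class. Let $J=1$, $K=2$ and $S>3\rho\ln2$.
Choose the SNR so that $\phi(1)+\phi(2)=S$. Since $\phi(2)<\rho\ln2$, we
have $\phi(1)>2\phi(2)$. The schedules $2,1,1$ complete two messages in
three slots. No closed walk does better. Indeed, charge a message $1$ for
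a slot alone and $1/2$ for a shared slot. A charge of at most $1$ buys at
most $\phi(1)<S$ service, so each message is charged at least $3/2$. Thus
$T(a)=3a/2$, and the exact threshold is $a=2/3$. The state-independent
inner bound and the general outer bound of~\cite{SM} give, respectively,
\[
\max\Bigl\{\frac1{\lceil S/\phi(1)\rceil},\frac2{\lceil S/\phi(2)\rceil}\Bigr\}=\frac12
\qquad\text{and}\qquad\frac{\phi(1)}S>\frac23 .
\]

\end{document}
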